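# GENERIC LINEAR CONVERGENCE OF THE AUGMENTED LAGRANGIAN METHOD UNDER QUASINORMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonlinear second-order cone programming, relaxed quasinormality is known to keep safeguarded augmented Lagrangian multipliers bounded. We show that it gives much more for almost every linear perturbation of the objective. The constraints are left unperturbed, and the data need only have locally Lipschitz derivatives. Consider a run in which the subproblems are solved by descent to a relative tolerance, the primal iterates are bounded, and their accumulation points are feasible and relaxed quasinormal. If multipliers that leave a fixed ball are reset to zero, the whole primal–dual sequence converges to a KKT pair. If the interior of that ball contains a multiplier of the limit point, the penalty parameter is eventually constant and the convergence is linear. When the constraints have locally Hölder continuous second derivatives, both conclusions also hold without safeguards. We assume no second-order optimality condition, uniqueness of multipliers, rank condition, or semialgebraic structure. The proofs use only the local error bound and also cover nonlinear and semidefinite programming. Examples show that the exceptional set of objectives, the constraint qualification, and the Lipschitz assumption cannot be omitted.

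**Key words.** Nonlinear second-order cone programming, quasinormality, error bound, augmented Lagrangian, penalty parameter, generic properties

**MSC codes.** 90C30, 90C31, 90C46, 65K05

## 1. Introduction.

Augmented Lagrangian methods have two convergence theories. The global theory needs only a weak constraint qualification, and shows that feasible accumulation points satisfy the Karush–Kuhn–Tucker (KKT) conditions. The local theory explains why the method improves on a pure penalty method: the multipliers converge, the penalty parameter stops growing, and the error decreases linearly. It requires second-order information at a particular primal–dual solution.

On the global side, Hestenes' quasinormality [15] and its relaxations keep the multipliers of the safeguarded method bounded, even when the set of Lagrange multipliers is unbounded [3, 4, 17]. Dos Santos and da Silveira [24] carried this theory over to products of Lorentz cones. They defined quasinormality and relaxed quasinormality (RQN) for such cones, and proved that both imply a local error bound and bounded dual subsequences. These conclusions do not distinguish the method from the quadratic penalty method, for which they also hold. They also rely on safeguards, whose removal changes the behavior of the algorithm [5, 18].

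On the local side, bounded penalty parameters were obtained in [1, 6] under second-order sufficiency and further assumptions. For nonlinear programs, Fernández and Solodov [13] proved linear convergence from starting multipliers close to one that satisfies second-order sufficiency. Noncritical multipliers are treated in [16]. Conic results use, for instance, second-order sufficiency with the strict Robinson condition [19] or with stability properties of the multipliers [14], or strong variational sufficiency [23]. None of these hypotheses follows from quasinormality.

One can try to justify such hypotheses by showing that they are typical. Spingarn and Rockafellar [26] did so by perturbing both the objective and the constraints. Perturbing the constraints, however, removes the degeneracy for which quasinormality was designed, and may make the problem infeasible. Fixed constraints have been treated under structural assumptions in [25]. For fixed semialgebraic sets, generic quadratic growth and active manifolds are obtained in [8, 11]; the multiplier results of [11] again perturb the constraints.

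We keep the constraints fixed and subtract a linear term $\langle c,x\rangle$ from the objective. Our main result, Theorem 5.1, says that for almost every $c$ the hypotheses of the global theory yield the conclusions of the local one. It concerns bounded runs, with subproblems solved by descent to a relative tolerance, whose accumulation points are feasible and satisfy the local error bound. Along such a run the primal–dual sequence converges. Unless the safeguarding radius is too small, the penalty parameter is eventually constant and the rate is linear. Locally Lipschitz derivatives suffice for the safeguarded method, and constraints of class $C^{2,\alpha}$ suffice for the method without safeguards. The limit may still violate Robinson's condition and the constant rank condition (Example 3.4). The theorem is false if "almost every" is replaced by "every" (Example 6.1).

The proof has two parts. First, we combine the Sard-type argument of [26] with the Lebesgue density theorem. At a typical KKT point, the dependent constraints vanish to second order along the manifold defined by the independent ones. This gives an error bound for the KKT system, of the kind studied in [13, 16, 20], with a constant that is polynomial in the size of the multiplier. Second, we use the error bound for the feasible set to show that unsafeguarded multipliers grow at most like the logarithm of the penalty parameter. The monotonicity argument of [22] then shows that the penalty parameter cannot increase indefinitely.

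Section 2 fixes the setting, and Section 3 proves the generic error bound. Section 4 introduces the algorithm and gives estimates valid for every objective. Section 5 contains the main theorem, and Section 6 the counterexamples.

***Notation.*** Norms are Euclidean, $\Pi_S$ is the projection onto a closed convex set $S$, and "null" refers to Lebesgue measure. For a closed convex cone $K$ with dual cone $K^*$ and $y\in K$, we write $K^*(y):=\{\mu\in K^*:\langle\mu,y\rangle=0\}$. The class $C^{2,\alpha}$, $0<\alpha\le1$, consists of maps whose second derivatives are locally $\alpha$-Hölder continuous. The letter $C$ denotes a constant that may change from line to line.

## 2. Preliminaries and the conic problem.

Throughout, $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz derivatives, and $K\subseteq\mathbb R^m$ is a closed convex cone. For $c\in\mathbb R^n$, consider

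$$
(\mathrm P_c)\qquad \min\ f_c(x):=f(x)-\langle c,x\rangle\quad\text{s.t.}\quad G(x)\in K .
$$

The feasible set $\Omega$ and the violation $\psi(x):=\operatorname{dist}(G(x),K)$ do not depend on $c$. A point $x\in\Omega$ is a *KKT point* if the closed convex set

$$
\Lambda_c(x):=\{\mu\in K^*(G(x)):\ \nabla f_c(x)=DG(x)^T\mu\}
$$

is nonempty. We call $(x,\mu,v)$ a *complementary triple* if $G(x)+v\in K$ and $\mu\in K^*(G(x)+v)$. Its *residual* is

$$
\sigma:=\|v\|+\|\nabla f_c(x)-DG(x)^T\mu\| .
$$

We always assume that $K$ is reducible in the following sense; compare [9, Definition 3.135].

**Definition 2.1.** *The cone $K$ is* reducible *if every $\bar y\in K$ admits an open neighborhood $W$, a $C^3$ map $\Xi:W\to\mathbb R^l$ with everywhere surjective derivative and $\Xi(\bar y)=0$, and a pointed closed convex cone $Q\subseteq\mathbb R^l$, such that $K\cap W=\Xi^{-1}(Q)$.*

The Lorentz cone $\{(y_0,\widehat y):y_0\ge\|\widehat y\|\}$ is reducible. One takes $l=0$ at interior points, $\Xi(y)=y_0-\|\widehat y\|$ at nonzero boundary points, and the identity at the vertex. Polyhedral cones, including $\{0\}$, semidefinite cones, and products of reducible cones are also reducible [9, Section 3.4.4]. Since $Q$ is pointed, $Q^*$ has nonempty interior. The chain rule for normal cones gives

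$$
K^*(y)=D\Xi(y)^T\,Q^*(\Xi(y)),\qquad y\in K\cap W. \tag{2.1}
$$

**Lemma 2.2.** *There are countably many reductions $(W,\Xi,Q)$ whose zero sets $\Xi^{-1}(0)$ cover $K$.*

*Proof.* Let $K_l:=\{y\in K:\dim K^*(y)=l\}$. By (2.1), a reduction at a point of $K_l$ takes values in $\mathbb R^l$ and satisfies $\Xi^{-1}(0)=K_l\cap W$. Countably many of these relatively open sets cover $K_l$. ∎

The *local error bound* holds at $\bar x\in\Omega$ if, for some $\kappa>0$,

$$
\operatorname{dist}(x,\Omega)\le\kappa\,\psi(x)\qquad\text{for all $x$ near $\bar x$}. \tag{2.2}
$$

For products of Lorentz cones and half-lines, quasinormality [24, Definition 3.1] implies RQN [24, Definition 6.6], and RQN implies (2.2) [24, Theorems 6.8 and 6.16]. Our theorems use these conditions only through (2.2). In the examples we need only the case $K=\mathbb R^m_+$. There, quasinormality at $\bar x$ means that, for each nonzero $\mu\ge0$ with $DG(\bar x)^T\mu=0$, no point near $\bar x$ violates all the constraints with $\mu_j>0$.

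**Lemma 2.3.** *Suppose that (2.2) holds at $z\in\Omega$ and that $z$ is a local minimizer over $\Omega$ of a $C^1$ function $q$. Then $\nabla q(z)=DG(z)^T\nu$ for some $\nu\in K^*(G(z))$ with $\|\nu\|\le\kappa\|\nabla q(z)\|$.*

*Proof.* For $L>\|\nabla q(z)\|$, the point $z$ is an unconstrained local minimizer of $q+L\kappa\psi$ by [10, Proposition 2.4.3]. The chain rule provides such a $\nu$ with $\|\nu\|\le L\kappa$. Let $L$ decrease to $\|\nabla q(z)\|$ and pass to a convergent subsequence. ∎

The next statement collects consequences of Rademacher's theorem and the area formula [12, 3.1.6, 3.2.2, 3.2.3].

**Lemma 2.4.** *Let $\Psi$ be a locally Lipschitz map from an open subset of $\mathbb R^n$ to $\mathbb R^n$, and let $\operatorname{Reg}\Psi$ be the set of points at which $\Psi$ has an invertible derivative. Then:*

*(a) the image under $\Psi$ of a null set, and that of the complement of $\operatorname{Reg}\Psi$, are null;*

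*(b) $\operatorname{Reg}\Psi$ is a countable union of Borel sets on each of which $\Psi$ is injective with a Lipschitz inverse.*

## 3. A primal–dual error bound for almost every objective.

No constraint qualification is needed for Proposition 3.1 and Theorem 3.2.

**3.1. Typical KKT points.** Take a reduction from Lemma 2.2, put $g:=\Xi\circ G$ on $G^{-1}(W)$, and let $I\subseteq\{1,\dots,l\}$. The set

$$
\mathcal M:=\{x:\ g_I(x)=0,\ Dg_I(x)\text{ is surjective}\}
$$

is a manifold of dimension $n-|I|$. The implicit function theorem covers it by countably many local parametrizations $\phi:U\to\mathcal M$, where $U\subseteq\mathbb R^{n-|I|}$ is open and $u$ consists of $n-|I|$ coordinates of $\phi(u)$. Each $\phi$ is as smooth as $g$. We call $(g,Q,I,\phi)$ a *chart*, and associate with it the relatively closed set

$$
Z:=\{u\in U:\ g(\phi(u))=0,\ D(g\circ\phi)(u)=0\}.
$$

There are countably many charts, and $\phi(Z)\subseteq\Omega$ for each of them. Conversely, every feasible $x$ lies in $\phi(Z)$ for some chart: choose a reduction with $g(x)=0$, and let $I$ index a maximal independent set of rows of $Dg(x)$.

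**Proposition 3.1.** *There is a null set $\mathcal N\subset\mathbb R^n$, depending only on $f$, $G$, and $K$, such that the following holds for $c\notin\mathcal N$. Distinct KKT points of $(\mathrm P_c)$ have distinct objective values. Moreover, every KKT point can be written as $\bar x=\phi(\bar u)$, for some chart and some $\bar u\in Z$, so that:*

*(i) $\nabla f_c(\bar x)=Dg(\bar x)^T\bar\lambda$ for some $\bar\lambda\in\operatorname{int}Q^*$;*

*(ii) $\bar u$ is a density point of $Z$, and $D(g\circ\phi)(u)=o(\|u-\bar u\|)$;*

*(iii) $\|u-\bar u\|\le C\|\nabla(f_c\circ\phi)(u)\|$ for all $u$ near $\bar u$.*

*Proof.* Fix a chart and define the locally Lipschitz map

$$
\Psi:U\times\mathbb R^{|I|}\to\mathbb R^n,\qquad \Psi(u,s):=\nabla f(\phi(u))-Dg_I(\phi(u))^Ts .
$$

Since $\operatorname{Im}D\phi(u)=\ker Dg_I(\phi(u))$,

$$
\nabla(f_c\circ\phi)(u)=D\phi(u)^T\big(\Psi(u,s)-c\big)\qquad\text{for all }u,\ s,\ c. \tag{3.1}
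$$

For $u\in Z$, the matrix $Dg(\phi(u))$ vanishes on $\ker Dg_I(\phi(u))$. Hence $Dg(\phi(u))=B_uDg_I(\phi(u))$ for a unique matrix $B_u$, which depends continuously on $u\in Z$. The rows of $B_u$ indexed by $I$ form the identity. Thus $B_u^T$ is surjective, and $B_u^T(\operatorname{int}Q^*)$ is the interior of the convex set $B_u^TQ^*$.

Consider

$$
E_1:=\{(u,s):\ u\in Z,\ s\in B_u^TQ^*\setminus B_u^T(\operatorname{int}Q^*)\}.
$$

This is a difference of two $\sigma$-compact sets, and each of its $u$-sections lies in the boundary of a convex set. By Fubini's theorem it is null. The set $E_2$ of pairs $(u,s)$ for which $u\in Z$ is not a density point of $Z$ is also null. We put into $\mathcal N$ the images under $\Psi$ of $E_1$, of $E_2$, and of the complement of $\operatorname{Reg}\Psi$, for all charts. These images are null by Lemma 2.4(a).

Let $c$ avoid these sets, and let $\bar x=\phi(\bar u)$, $\bar u\in Z$, be a KKT point. By (2.1), $c=\Psi(\bar u,\bar s)$ for some $\bar s\in B_{\bar u}^TQ^*$. Since $(\bar u,\bar s)\notin E_1$, we obtain (i). Since $(\bar u,\bar s)\notin E_2$, the point $\bar u$ is a density point of $Z$, so $\operatorname{dist}(u,Z)=o(\|u-\bar u\|)$. The map $D(g\circ\phi)$ is locally Lipschitz and vanishes on $Z$, which proves (ii).

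For (iii), let $s(u)$ minimize $\|\Psi(u,\cdot)-c\|$. Then $s(u)\to\bar s$ as $u\to\bar u$, and $\Psi(u,s(u))-c\in\operatorname{Im}D\phi(u)$. The singular values of $D\phi(u)$ are at least one, so (3.1) gives

$$
\|\nabla(f_c\circ\phi)(u)\|\ge\|\Psi(u,s(u))-\Psi(\bar u,\bar s)\| .
$$

Since $D\Psi(\bar u,\bar s)$ is invertible, (iii) follows.

It remains to separate the objective values. Apply Lemma 2.4(b) to all charts. We obtain countably many measurable sets $D_i\subseteq\mathbb R^n$ and maps $x_i=\phi_i\circ u_i$ on $D_i$, where $u_i$ is Lipschitz and, by (3.1), $u_i(c)$ is a critical point of $f_c\circ\phi_i$. For $c$ outside the sets already removed, every KKT point equals some $x_i(c)$. Put $V_i(c):=f_c(x_i(c))$. As $c'\to c$ within $D_i$,

$$
\begin{aligned}
V_i(c')-V_i(c)&=f_c(x_i(c'))-f_c(x_i(c))-\langle c'-c,x_i(c')\rangle\\
&=-\langle c'-c,x_i(c)\rangle+o(\|c'-c\|).
\end{aligned}
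$$

Consequently, $x_i(c)=x_j(c)$ at each point of $\{c\in D_i\cap D_j:V_i(c)=V_j(c)\}$ that is a density point of this set. We add its remaining points to $\mathcal N$, for all $i$ and $j$. ∎

From now on, $\mathcal N$ denotes this null set.

**3.2. The error bound.** We keep track of the dependence on $\|\mu\|$, because unsafeguarded multipliers are not known in advance to be bounded.

**Theorem 3.2.** *Let $c\notin\mathcal N$ and let $\bar x$ be a KKT point of $(\mathrm P_c)$. There are $C,\delta>0$ and a function $\eta\ge0$, with $\eta(t)\to0$ as $t\to0$, such that*

$$
\|x-\bar x\|+\operatorname{dist}(\mu,\Lambda_c(\bar x))\le C(1+\|\mu\|)^4\,\sigma \tag{3.2}
$$

*for every complementary triple $(x,\mu,v)$ with residual $\sigma\le\delta$ that satisfies*

$$
\|x-\bar x\|\le\delta,\qquad (1+\|\mu\|)^2\,\eta(\|x-\bar x\|)\le1 . \tag{3.3}
$$

*If $G\in C^{2,\alpha}$, one can take $\eta(t)=Ct^\alpha$.*

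*Proof.* Use the chart and the vector $\bar\lambda$ of Proposition 3.1. Write

$$
A:=Dg(\bar x),\qquad t:=\|x-\bar x\|,\qquad M:=1+\|\mu\|,
$$

and take $\delta\le1$ small. Put $z:=\Xi(G(x)+v)\in Q$. By (2.1), $\mu=D\Xi(G(x)+v)^T\lambda$, where $\lambda\in Q^*$, $\langle\lambda,z\rangle=0$, and $\|\lambda\|\le CM$. Lipschitz continuity gives

$$
\begin{gathered}
\|z-g(x)\|\le C\sigma,\qquad \|\nabla f_c(x)-Dg(x)^T\lambda\|\le CM\sigma,\\
\|A^T(\lambda-\bar\lambda)\|\le CM(t+\sigma).
\end{gathered}\tag{3.4}
$$

We first estimate the distance from $x$ to $\mathcal M$. We have $\bar\lambda\in\operatorname{int}Q^*$ and $\|z-A(x-\bar x)\|\le C(t^2+\sigma)$, so

$$
\|z\|\le C\langle\bar\lambda,z\rangle=C\langle\bar\lambda-\lambda,z\rangle\le CM(t^2+\sigma).
$$

The same bound therefore holds for $\|g(x)\|$. Let $x'=\phi(u)$ be a nearest point to $x$ in $\mathcal M$. Since $Dg_I(\bar x)$ is surjective,

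$$
\|x-x'\|\le C\|g_I(x)\|\le CM(t^2+\sigma),\qquad \|u-\bar u\|\le2t. \tag{3.5}
$$

Next we estimate the displacement along $\mathcal M$. By Proposition 3.1(ii), $\|D(g\circ\phi)(u)\|\le t\,\eta_0(t)$, where $\eta_0(t)\to0$ as $t\to0$. If $G\in C^{2,\alpha}$, the first two derivatives of $g\circ\phi$ vanish at $\bar u$, and we can take $\eta_0(t)=Ct^\alpha$. Now

$$
\nabla(f_c\circ\phi)(u)=D\phi(u)^T\big(\nabla f_c(x')-Dg(x')^T\lambda\big)+D(g\circ\phi)(u)^T\lambda .
$$

By (3.4), this vector has norm at most $CM(\sigma+\|x-x'\|+t\eta_0(t))$. Proposition 3.1(iii) and (3.5) yield a constant $C_1$ with

$$
t\le\|x-x'\|+C\|u-\bar u\|\le C_1M^2\big(\sigma+t^2+t\eta_0(t)\big).
$$

Choose any $\eta(t)\ge2C_1(t+\eta_0(t))$ that tends to zero with $t$. Under (3.3), we obtain $t\le2C_1M^2\sigma$.

For the multiplier we use Robinson's argument [21]. By (3.4), there is $e$ with $A^Te=A^T(\lambda-\bar\lambda)$ and $\|e\|\le CM(t+\sigma)$. Let $Q^*$ contain the closed ball of radius $\beta>0$ around $\bar\lambda$, and set $\omega:=\|e\|/(\|e\|+\beta)$. The vector

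$$
\lambda':=(1-\omega)(\lambda-e)+\omega\bar\lambda
$$

satisfies $A^T\lambda'=A^T\bar\lambda$. It belongs to $Q^*$, since it equals $\lambda$ if $e=0$ and $(1-\omega)\lambda+\omega(\bar\lambda-\beta e/\|e\|)$ otherwise. Also, $\|\lambda'-\lambda\|\le CM\|e\|$. Hence $\mu':=D\Xi(G(\bar x))^T\lambda'$ lies in $\Lambda_c(\bar x)$, and

$$
\|\mu-\mu'\|\le CM^2(t+\sigma)\le CM^4\sigma. \qquad ∎
$$

Under the constant rank condition of [2], the second-order necessary condition holds for every multiplier. For typical objectives, the local error bound gives the corresponding sufficient condition. We state it for the reduced constraint $g(x)\in Q$, whose Hessian includes the curvature term of $K$.

**Corollary 3.3.** *Let $f,G\in C^2$ and $c\notin\mathcal N$. Let $\bar x$ be a local minimizer of $(\mathrm P_c)$ satisfying (2.2). Then $\bar x$ is a KKT point, and its critical cone is the subspace $T:=\ker Dg(\bar x)$. For every $\lambda\in Q^*$ with $Dg(\bar x)^T\lambda=\nabla f_c(\bar x)$, the Hessian of $f_c-\langle\lambda,g\rangle$ at $\bar x$ is positive definite on $T$.*

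*Proof.* Lemma 2.3 gives the KKT conditions. By Proposition 3.1(i), $Dg(\bar x)d\in Q$ and $\langle\nabla f_c(\bar x),d\rangle=0$ hold together exactly when $d\in T$. By (ii), the Hessian in question, restricted to $T=\operatorname{Im}D\phi(\bar u)$, is represented by $\nabla^2(f_c\circ\phi)(\bar u)$. This matrix is nonsingular by (iii). It is positive semidefinite because the critical point $\bar u$ minimizes $f_c\circ\phi$ locally on $Z$ and is a density point of $Z$. ∎

*Example* 3.4. A typical objective need not remove the degeneracy. Let $E\subset[0,1]$ be a Cantor set of positive measure, and let $h\ge0$ be a $C^\infty$ function on $\mathbb R$ with zero set $E$. Take $f(x)=\frac12\|x\|^2$ and $G(x)=(x_2,\,h(x_1)-x_2)\in\mathbb R^2_+$. If $DG(x)^T\mu=0$, then $\mu_1=\mu_2$. The two constraints are never violated together, so every feasible point is quasinormal. For every $c\in E\times\mathbb R$, the point $(c_1,0)$ is a KKT point with an unbounded multiplier set. The rank of $DG$ is not constant in any neighborhood of it.

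## 4. The augmented Lagrangian method.

**4.1. The algorithm.** For $\rho>0$ and $\widetilde\mu\in K^*$, let

$$
\mathcal L_\rho(x,\widetilde\mu):=f_c(x)+\frac1{2\rho}\Big(\|\Pi_{K^*}(\widetilde\mu-\rho G(x))\|^2-\|\widetilde\mu\|^2\Big).
$$

**Algorithm 4.1.** Choose $\tau\in(0,1)$, $\gamma>1$, $\theta,\rho_1,r_0>0$, $R\in(0,\infty]$, $x^0\in\mathbb R^n$, and $\widetilde\mu^1\in K^*$. For $k=1,2,\dots$, write $\mathcal L_k:=\mathcal L_{\rho_k}(\cdot,\widetilde\mu^k)$ and proceed as follows.

**Step 1.** Find $x^k$ such that, with $\mu^k:=\Pi_{K^*}(\widetilde\mu^k-\rho_kG(x^k))$ and $v^k:=(\mu^k-\widetilde\mu^k)/\rho_k$,

$$
\mathcal L_k(x^k)\le\mathcal L_k(x^{k-1}),\qquad \theta\|\nabla\mathcal L_k(x^k)\|\le\max\{\|v^k\|,\tau r_{k-1}\}. \tag{4.1}
$$

**Step 2.** Put $r_k:=\max\{\|v^k\|,\theta\|\nabla\mathcal L_k(x^k)\|\}$, and stop if $r_k=0$. If $\|v^k\|\le\tau r_{k-1}$, keep $\rho_{k+1}:=\rho_k$. Otherwise put $\rho_{k+1}:=\gamma\rho_k$ and call $k$ a *failure*.

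**Step 3.** If $\|\mu^k\|\le R$, put $\widetilde\mu^{k+1}:=\mu^k$. Otherwise put $\widetilde\mu^{k+1}:=0$ and call $k$ a *reset*.

The algorithm stops only at a KKT pair, so we consider infinite runs. For $R=\infty$ it is the classical method of multipliers. For $R<\infty$, the runs with $\theta\|\nabla\mathcal L_k(x^k)\|\le\|v^k\|$ for all $k$ have $r_k=\|v^k\|$ and follow the update rules of [24, Algorithm 6.1]. Relative tolerances of this kind are used in [1, 6], and resetting to zero in [7]. The term $\tau r_{k-1}$ in (4.1) keeps the tolerance positive.

We have $\nabla\mathcal L_k(x^k)=\nabla f_c(x^k)-DG(x^k)^T\mu^k$. By Moreau's decomposition, $(x^k,\mu^k,v^k)$ is a complementary triple, and its residual is at most $(1+1/\theta)r_k$. Since $\psi(x)=\|\Pi_{K^*}(-G(x))\|$ and projections are nonexpansive,

$$
\psi(x^k)\le\|v^k\|\le\|G(x^k)\|,\qquad \|\Pi_{K^*}(\widetilde\mu-\rho G(x))\|\le\|\widetilde\mu\|+\rho\psi(x). \tag{4.2}
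$$

Steps 1 and 2 imply

$$
r_k=\|v^k\|>\tau r_{k-1}\ \text{ at a failure},\qquad r_k\le\tau r_{k-1}\ \text{ otherwise}. \tag{4.3}
$$

**Lemma 4.1.** *Suppose that a run has finitely many failures. Then it has finitely many resets, $r_k=O(\tau^k)$, and $\|\mu^k-\bar\mu\|=O(\tau^k)$ for some $\bar\mu$ with $\|\bar\mu\|\le R$. Every accumulation point of $\{x^k\}$ is a KKT point with multiplier $\bar\mu$.*

*Proof.* By (4.3), $r_k=O(\tau^k)$, and so $\|\mu^k-\widetilde\mu^k\|\le\rho_kr_k=O(\tau^k)$. After a sufficiently late reset, the multipliers could never again reach norm $R$. Thus $\widetilde\mu^k=\mu^{k-1}$ for large $k$, and $\{\mu^k\}$ converges at the stated rate. The last assertion follows by passing to the limit in the triples $(x^k,\mu^k,v^k)$. ∎

Our hypothesis on the run is the following.

**Assumption A.** *The sequence $\{x^k\}$ is bounded, and each of its accumulation points is feasible and satisfies (2.2).*

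By compactness, (2.2) then holds with a single $\kappa$ on a neighborhood of the set of accumulation points.

*Remark* 4.2. For $R<\infty$, Assumption A can be guaranteed in advance by a standard device. Suppose that (2.2) holds throughout $\Omega$, that $f_c$ is coercive, and that a feasible point $\widehat x$ is known. By (4.2), $\mathcal L_k(\widehat x)\le f_c(\widehat x)$. If the inner descent starts from the better of $x^{k-1}$ and $\widehat x$, then $f_c(x^k)+\|\mu^k\|^2/(2\rho_k)$ is bounded above. Hence $\{x^k\}$ is bounded. Moreover $v^k\to0$, by this bound if $\rho_k\to\infty$ and by Lemma 4.1 otherwise.

**4.2. Growth of the multipliers.** The results of this subsection hold for every $c$. Put

$$
M_k:=1+\|\mu^k\|+\|\widetilde\mu^k\| .
$$

**Proposition 4.3.** *Under Assumption A, $M_k\le C\big(1+\log(\rho_k/\rho_1)\big)$, and $\{M_k\}$ is bounded if $R<\infty$. Moreover,*

$$
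\sum_k\rho_kr_k^2<\infty,\qquad M_k^Nr_k\to0\quad\text{for every }N>0. \tag{4.4}
$$

*Proof.* By Lemma 4.1, we may assume that there are infinitely many failures $k_1<k_2<\cdots$. Let $P_j:=\{k:k_j<k\le k_{j+1}\}$, so that $\rho_k=\rho_1\gamma^j$ on $P_j$. Put $b:=\sup_k\|G(x^k)\|$. By (4.2) and (4.3),

$$
r_k\le\tau^{k-k_j}\|v^{k_j}\|\le b\,\tau^{k-k_j},\qquad k_j\le k<k_{j+1}. \tag{4.5}
$$

In particular, $\{r_k\}$ and $\{DG(x^k)^T\mu^k\}$ are bounded.

We first show that $\mu^k/\rho_k\to0$. Let $w_j:=\max_{k\in P_j}\|\mu^k\|/\rho_k$ and $\psi_j:=\sup_{k>k_j}\psi(x^k)$. Assumption A gives $\psi_j\to0$. By (4.2), $\|\mu^k\|\le\|\mu^{k-1}\|+\rho_k\psi(x^k)$. Summing over $P_j$ and using (4.5), we get

$$
w_j\le\frac{w_{j-1}}\gamma+\psi_j+\sum_{i\ge1}\min\{\psi_j,b\tau^i\}.
$$

The series tends to zero by dominated convergence. Since $\gamma>1$, it follows that $w_j\to0$.

For large $k$, choose $y^k\in\Omega$ with $\|y^k-x^k\|\le\kappa\|v^k\|$. Complementarity and Taylor's formula give

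$$
\langle\mu^k,v^k\rangle=-\langle\mu^k,G(x^k)\rangle\le\langle\mu^k,G(y^k)-G(x^k)\rangle\le C\|v^k\|+C\|\mu^k\|\,\|v^k\|^2 .
$$

Put $\Delta_k:=\|\mu^k-\widetilde\mu^k\|=\rho_k\|v^k\|$ and multiply by $2\rho_k$:

$$
\|\mu^k\|^2-\|\widetilde\mu^k\|^2+\Delta_k^2\le2C\Delta_k+2C\frac{\|\mu^k\|}{\rho_k}\Delta_k^2 .
$$

For large $k$, the last term is at most $\Delta_k^2/2$. Therefore

$$
\|\mu^k\|^2\le\|\widetilde\mu^k\|^2+C\min\{1,\rho_kr_k\}. \tag{4.6}
$$

If $R<\infty$, this bounds $M_k$. In all cases, (4.5) gives

$$
\sum_{k\in P_j}\min\{1,\rho_kr_k\}\le1+\sum_{i\ge1}\min\{1,b\rho_1\gamma^j\tau^i\}=O(j).
$$

Since $\|\widetilde\mu^k\|\le\|\mu^{k-1}\|$, summing (4.6) shows that $M_k=O(j)$ on $P_j$. This is the logarithmic bound.

Finally, $\|v^{k_j}\|\le M_{k_j}/\rho_{k_j}$. Hence (4.5) improves to $r_k\le Cj\gamma^{-j}\tau^{k-k_j}$ for $k_j\le k<k_{j+1}$, which implies (4.4). ∎

The next lemma replaces the iterates by nearby feasible points that have bounded approximate multipliers.

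**Lemma 4.4.** *Under Assumption A, for large $k$ there are complementary triples $(z^k,\nu^k,0)$ such that $\{\nu^k\}$ is bounded and*

$$
\|z^k-x^k\|+\|\nabla f_c(z^k)-DG(z^k)^T\nu^k\|\le CM_k\sqrt{r_k}\to0 . \tag{4.7}
$$

*In particular, the accumulation points of $\{x^k\}$ are KKT points and have multipliers in a common bounded set.*

*Proof.* Choose $L$ such that $\|G(z)-G(x^k)-DG(x^k)(z-x^k)\|\le L\|z-x^k\|^2$ for all $k$ and all $z$ with $\|z-x^k\|\le1$. Let $z^k$ minimize

$$
q_k(z):=\langle DG(x^k)^T\mu^k,z-x^k\rangle+(L+1)M_k\|z-x^k\|^2
$$

over the feasible points of this unit ball. At each such point,

$$
q_k(z)\ge\langle\mu^k,G(z)-G(x^k)\rangle+M_k\|z-x^k\|^2\ge M_k\big(\|z-x^k\|^2-r_k\big).
$$

There is a feasible point within distance $\kappa r_k$ of $x^k$, and there $q_k\le CM_kr_k$. Hence $\|z^k-x^k\|\le C\sqrt{r_k}$, and $z^k$ is a local minimizer of $q_k$ over $\Omega$ for large $k$. Moreover,

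$$
\|\nabla q_k(z^k)-\nabla f_c(z^k)\|\le r_k/\theta+CM_k\|z^k-x^k\|\le CM_k\sqrt{r_k},
$$

which tends to zero by (4.4). Lemma 2.3 now provides the vectors $\nu^k$. ∎

## 5. Convergence of the whole sequence.

We can now prove the main result. The null set $\mathcal N$ does not depend on the parameters of the algorithm, the starting point, or the inner solver.

**Theorem 5.1.** *Let $K$ be reducible, let $f$ and $G$ have locally Lipschitz derivatives, and let $c\notin\mathcal N$. If $R=\infty$, assume also that $G\in C^{2,\alpha}$ for some $\alpha\in(0,1]$. Then every infinite run of Algorithm 4.1 that satisfies Assumption A has the following properties.*

*(a) The sequence $(x^k,\mu^k)$ converges to a pair $(\bar x,\bar\mu)$ with $\bar x\in\Omega$ and $\bar\mu\in\Lamb_c(\bar x)$.*

*(b) If $R>\operatorname{dist}(0,\Lambda_c(\bar x))$, and in particular if $R=\infty$, then $\rho_k$ is eventually constant and*

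$$
\|x^k-\bar x\|+\|\mu^k-\bar\mu\|=O(\tau^k).
$$

*Proof.* We divide the proof into five steps.

*Step 1: the primal sequence converges.* Let $X$ be the compact set of accumulation points. By Lemma 4.4, each $x\in X$ belongs to a triple $(x,\nu,0)$ with zero residual, and $\|\nu\|$ is uniformly bounded. By Theorem 3.2, every point of $X$ is therefore isolated in $X$. Thus $X$ is finite, and $f_c$ is injective on $X$ by Proposition 3.1.

The definition of $\mathcal L_k$ and (4.2) give

$$
\begin{aligned}
\mathcal L_k(x^k)&=f_c(x^k)+\langle\widetilde\mu^k,v^k\rangle+\tfrac{\rho_k}2\|v^k\|^2\ge f_c(x^k)-M_kr_k,\\
\mathcal L_k(x^{k-1})&\le f_c(x^{k-1})+M_{k-1}r_{k-1}+\tfrac\gamma2\rho_{k-1}r_{k-1}^2 .
\end{aligned}
$$

By (4.1) and (4.4), $f_c(x^k)\le f_c(x^{k-1})+o(1)$. Let $\pi_k$ be a nearest point to $x^k$ in $X$. Since $f_c(X)$ is finite, $f_c(\pi_k)$ is eventually nonincreasing, and hence eventually constant. So is $\pi_k$. This proves that $x^k\to\bar x$ for a KKT point $\bar x$.

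Write $\Lambda:=\Lambda_c(\bar x)$, $\nu_0:=\Pi_\Lambda(0)$, and $t_k:=\|x^k-\bar x\|$.

*Step 2: the error bound applies to the iterates.* We claim that, for large $k$,

$$
t_k+\operatorname{dist}(\mu^k,\Lambda)\le CM_k^4\,r_k. \tag{5.1}
$$

By Theorem 3.2, it suffices to show that $M_k^2\eta(t_k)\to0$. If $R<\infty$, this holds because $\{M_k\}$ is bounded. If $R=\infty$, first apply Theorem 3.2 to the triples $(z^k,\nu^k,0)$, whose multipliers are bounded. Together with (4.7), this gives $t_k\le CM_k\sqrt{r_k}$. Since $\eta(t)=Ct^\alpha$,

$$
M_k^2\eta(t_k)\le CM_k^{2+\alpha}r_k^{\alpha/2},
$$

which tends to zero by (4.4).

*Step 3: a monotonicity estimate.* Let $\nu\in\Lambda$ satisfy $\|\nu\|\le\|\nu_0\|+M_k$. By complementarity,

$$
\langle\mu^k-\nu,\,G(x^k)+v^k-G(\bar x)\rangle=-\langle\mu^k,G(\bar x)\rangle-\langle\nu,G(x^k)+v^k\rangle\le0 .
$$

Also,

$$
\|DG(\bar x)^T(\mu^k-\nu)\|=\|DG(\bar x)^T\mu^k-\nabla f_c(\bar x)\|\le C(r_k+M_kt_k).
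$$

Expanding $G$ at $\bar x$ and using (5.1), we obtain, uniformly in such $\nu$,

$$
\langle\mu^k-\nu,v^k\rangle\le C(r_kt_k+M_kt_k^2)\le CM_k^9\,r_k^2. \tag{5.2}
$$

*Step 4: finitely many resets.* In this case $\widetilde\mu^k=\mu^{k-1}$ for large $k$. Take $\nu:=\Pi_\Lambda(\mu^{k-1})$, which satisfies $\|\nu\|\le\|\nu_0\|+M_k$. By (5.1) and (5.2),

$$
\rho_k\|v^k\|^2=\langle\mu^k-\nu,v^k\rangle+\langle\nu-\mu^{k-1},v^k\rangle\le CM_k^9r_k^2+CM_{k-1}^4r_{k-1}r_k .
$$

If $k$ is a failure, then (4.3) and Proposition 4.3 turn this into

$$
\rho_k\le C(M_k^9+M_{k-1}^4)\le C\big(1+\log(\rho_k/\rho_1)\big)^9 .
$$

Thus $\rho_k$ is bounded over the failures, so there are only finitely many of them. Lemma 4.1 and (5.1) now give all the conclusions of (a) and (b).

*Step 5: infinitely many resets.* Here $R<\infty$, so $\{M_k\}$ is bounded. Multiplying (5.2), with $\nu=\nu_0$, by $2\rho_k$ yields

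$$
\|\mu^k-\nu_0\|^2+\|\mu^k-\widetilde\mu^k\|^2\le\|\widetilde\mu^k-\nu_0\|^2+C\rho_kr_k^2. \tag{5.3}
$$

By (5.1), $\liminf\|\mu^k\|\ge\|\nu_0\|$. At the indices that immediately follow a reset we have $\widetilde\mu^k=0$, and (5.3) shows that $\mu^k\to\nu_0$ along these indices. At every other index, $\|\mu^k-\nu_0\|^2$ increases by at most $C\rho_kr_k^2$, which is summable by (4.4). Hence the whole sequence converges to $\nu_0$, proving (a). Since $\|\mu^k\|>R$ infinitely often, $\|\nu_0\|\ge R$. So this case does not occur under the hypothesis of (b). ∎

**Corollary 5.2.** *Let $K$ be a product of Lorentz cones and half-lines, and let $f$ and $G$ be as in Theorem 5.1. For almost every $c$, conclusions (a) and (b) hold for every infinite run with bounded primal iterates whose accumulation points are feasible and satisfy quasinormality or RQN.*

*Proof.* Assumption A holds by [24, Theorems 6.8 and 6.16]. ∎

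*Remark* 5.3. The threshold in (b) cannot be lowered: if $R<\operatorname{dist}(0,\Lambda_c(\bar x))$, Lemma 4.1 forces $\rho_k\to\infty$. The descent inequality in (4.1) is used only in Step 1 of the proof, and can be dropped when $\{x^k\}$ is known to converge.

The linear rate also holds for the total work of a first-order implementation.

**Corollary 5.4.** *In the setting of Theorem 5.1(b), suppose that the inner solver starts at $x^{k-1}$ and stops as soon as (4.1) holds. Suppose also that each inner step from a point $x$ decreases $\mathcal L_k$ by at least $\beta_k\|\nabla\mathcal L_k(x)\|^2$, where $\beta_k>0$ is bounded away from zero whenever $\{\rho_k\}$ and $\{\widetilde\mu^k\}$ are bounded. Then the number of inner steps per outer iteration is bounded. Consequently, $r_k\le\varepsilon$ is reached after $O(\log(1/\varepsilon))$ inner steps in total, with a constant that depends on the run.*

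*Proof.* At every inner point that is not accepted, $\|\nabla\mathcal L_k\|>\tau r_{k-1}/\theta$. Each inner step thus decreases $\mathcal L_k$ by at least a fixed multiple of $r_{k-1}^2$. For large $k$, (4.3) and (5.1) give $\|x^k-x^{k-1}\|+\|\nabla\mathcal L_k(x^k)\|\le Cr_{k-1}$. The gradients $\nabla\mathcal L_k$ are uniformly Lipschitz near $\bar x$, so $\mathcal L_k(x^{k-1})-\mathcal L_k(x^k)\le Cr_{k-1}^2$. ∎

## 6. The role of the hypotheses.

In the following examples, every $x^k$ is an exact stationary point of its subproblem.

*Example* 6.1. The exceptional set cannot be omitted, even for quasinormal constraints and $C^\infty$ data. Let $s_0=3$, and let $s_j\ge3$ satisfy $|s_j-s_{j-1}|=1$ for $j\ge1$. Using disjoint bump functions, choose $a,b\in C^\infty(\mathbb R)$, flat at $0$, with $a\ge0$ and

$$
a=e^{-j},\qquad b=-s_je^{-j}\qquad\text{near }1/j .
$$

With $x=(u,y)$ and $c=0$, take

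$$
f(u,y)=b(u)y,\qquad G(u,y)=\big(y,\,-(1+a(u))y\big)\in\mathbb R_+^2 .
$$

A nonzero $\mu\ge0$ with $DG^T\mu=0$ has two positive entries, and the constraints are never violated together. Thus every feasible point is quasinormal.

Consider the lines $\ell(u):=\{\mu:\mu_1-(1+a(u))\mu_2=b(u)\}$. The lines $\ell(0)$ and $\ell(1/j)$ meet at $p_j:=(s_j,s_j)$. Given $u_k\in\{0,1,\frac12,\dots\}$, choose $y_k$ so that $\widetilde\mu^k-\rho_kG(u_k,y_k)$ is the orthogonal projection of $\widetilde\mu^k$ onto $\ell(u_k)$. If this projection is positive, it equals $\mu^k$, and $\nabla\mathcal L_k(u_k,y_k)=0$.

Start with $x^0=0$ and $\widetilde\mu^1=p_0$. For $j=1,2,\dots$, let $u_k$ alternate between $1/j$ and $0$ until $\mu^k\in\ell(0)$ is within distance $1/2$ of $p_j$. This takes finitely many steps. During these steps $\|\mu^k-p_j\|<2$, so the multipliers stay positive. We choose $R$ below so that there are no resets.

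The descent inequality also holds. Each function $\mathcal L_k(u,\cdot)$ is convex and vanishes at $0$, so $\mathcal L_k(x^k)\le0$. Since $\widetilde\mu^k\in\ell(u_{k-1})$, the point $0$ minimizes $\mathcal L_k(u_{k-1},\cdot)$, so $\mathcal L_k(x^{k-1})\ge0$.

The multipliers do not converge, and hence $\rho_k\to\infty$ by Lemma 4.1. As $|y_k|\le2/\rho_k$, we have $x^k\to0$, and Assumption A holds. If $s_j$ alternates between $3$ and $4$, this works for every $R\ge8$. If $s_j=j+3$ and $R=\infty$, the multipliers are unbounded. Thus the dual boundedness theorem [24, Theorem 6.4] fails without safeguards for some objectives, whereas Theorem 5.1 restores it, under its hypotheses, for almost all linear perturbations.

*Example* 6.2. The error bound cannot be replaced by the assumption that the limit is a KKT point. Take $E$ and $h$ from Example 3.4, and let $f(x)=\frac12x^2$ and $G(x)=-h(x)\in\mathbb R_+$. Then

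$$
\mathcal L_k=f_c+\widetilde\mu^kh+\tfrac{\rho_k}2h^2 .
$$

Let $c$ be a density point of $E$. Since $h'=0$ on $E$, the only KKT point is $c$, and $0\in\Lambda_c(c)$.

Put $x^0:=\max E$, and choose $a_j\notin E$ with $x^0>a_j\downarrow c$. Call $j$ *available* at iteration $k$ if $f_c(a_j)+\frac{\rho_k}2h(a_j)^2>f_c(x^0)$. In that case, every minimizer of $\mathcal L_k$ over $[a_j,\infty)$ is interior, and hence stationary. Take $\rho_1$ so that $j=1$ is available. Let $x^k$ minimize $\mathcal L_k$ over the current interval, and pass from $j$ to $j+1$ once $j+1$ is available. The intervals increase, so (4.1) holds.

If some $j$ were kept forever, $\{\rho_k\}$ would be bounded, and Lemma 4.1 would give a KKT point in $[a_j,\infty)$. Hence $j\to\infty$, which forces $\rho_k\to\infty$ because $h(a_j)\to0$. For each $z\in E$ with $z>c$, we eventually have $f_c(x^k)\le f_c(z)$, so $x^k\to c$. Conclusion (b) therefore fails for a set of $c$ of positive measure.

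*Example* 6.3. Hölder continuous first derivatives are not enough. Let $0<\alpha<1$, $f(x)=-|x|^{1+\alpha}/(1+\alpha)$, $G(x)=x$, $K=\{0\}$, and $R<\infty$. A global minimizer $x^k$ of $\mathcal L_k$ is nonzero and satisfies

$$
\rho_k|x^k|=|x^k|^\alpha+|c+\widetilde\mu^k| .
$$

Thus $r_k=|x^k|\ge\rho_k^{-1/(1-\alpha)}$, and Lemma 4.1 gives $\rho_k\to\infty$. It follows that $x^k\to0$, so Assumption A holds. This happens for every $c$ and every finite $R$.

## 7. Conclusions.

For fixed constraints and almost every linear perturbation of the objective, the local error bound gives convergence of the whole primal–dual sequence along the runs considered here. With a sufficiently large safeguarding radius, it also gives a bounded penalty parameter and a linear rate. Quasinormality and RQN therefore have these consequences for Lorentz cones. For constraints of class $C^{2,\alpha}$, the same holds with no safeguards.

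The result is qualitative: we do not bound the final penalty parameter, or the iteration at which the linear rate begins. Such bounds, valid with high probability for a random $c$, would be the natural next step. We also do not know whether the $C^{2,\alpha}$ assumption is needed when $R=\infty$.
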